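# Sharp Adaptive Orthogonal Series Density Estimation for Arbitrary Survey Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain a Pinsker-type theorem for density estimation under an arbitrary known sampling design. Given the design variables, the units are independent, each with its own density of Sobolev smoothness above $1/2$. The target is the population average of these densities. No condition is placed on the inclusion probabilities. Whenever the density is harder to estimate than the population mean by an unbounded factor, the minimax risk is asymptotic to the value of an explicit concave program. It is attained by a series estimator whose weights change with the frequency. One data driven estimator attains the same exact risk without knowing the smoothness or the radius of the class containing the unit densities. If the average is smoother than the units, this remains true when the factor outgrows a power of an iterated logarithm. For a Poisson design with probabilities proportional to size, every linear series estimator built on a single set of survey weights has a polynomially slower rate.

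## 1. Introduction

Density estimators for complex surveys are usually formed by inserting sampling weights into an I.I.D. procedure. Bellhouse and Stafford (1999) and Buskirk and Lohr (2005) studied weighted kernel estimators, and Kepplinger and Vidyashankar (2025) gave rates in terms of an effective sample size. Ye, Liang and Ahmad (2017) introduced a Horvitz–Thompson (HT) orthogonal series density estimator (OSDE). They raised two questions: how the minimax mean integrated squared error (MISE) of a survey compares with the I.I.D. one, and how the estimator should be tuned from the data. Their minimax bound is of order $N^{-2k/(2k+1)}$ in the population size $N$, so it does not reflect the size of the sample. They did not prove optimality of their data driven rules.

Both questions have exact answers for I.I.D. samples. Building on Pinsker (1980), Efromovich and Pinsker (1982) found the minimax constant, and Efromovich (1985) attained it under unknown smoothness. Efromovich (2004) treated independent biased observations. A survey, however, can have clusters, very unequal probabilities, overlapping frames and units that are never selected.

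Minimax work on general designs has mostly concerned scalar targets. Chen, Valiant and Valiant (2020) computed nearly optimal linear estimators of a bounded mean by semidefinite programming. Aronow and Lopatto (2026) studied unbiased estimators of a total. Karwa and Airoldi (2026) showed that first order inclusion probabilities do not determine the minimax risk. For a vector observed through a fixed Gaussian linear model, Juditsky and Nemirovski (2018) proved that linear estimators are nearly minimax on intersections of ellipsoids. Their bound loses a factor logarithmic in the number of ellipsoids, which would be $N+1$ here.

In this paper, we address both questions for every known design, assuming that the conditional density of each unit is smooth. Theorem 1 identifies the minimax MISE up to a factor $1\pm\varepsilon$ and a multiple of the minimax risk for the mean. Theorem 2 gives a data driven estimator with the same guarantee, apart from an iterated logarithmic factor in the remainder for some classes. The constants depend on neither the population size nor the design. Section 5 evaluates the risk for two families of designs. The proofs are collected in the appendix.

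## 2. Notations

Let $U=\{1,\dots,N\}$. A design $\mathcal P$ is any probability distribution on the subsets $s\subseteq U$, and it is known to the statistician. Its inclusion probabilities are $\pi_i$ and $\pi_{il}$, with $\pi_{ii}=\pi_i$.

We condition on the design variables. The values $x_1,\dots,x_N\in[0,1]$ are then assumed independent of each other and of $s$, with unknown densities $f_1,\dots,f_N$. We observe the labels and values $(i,x_i)$, $i\in s$, and estimate
$$\bar f=N^{-1}\sum_{i\in U}f_i .$$
Stratum effects, cluster effects and association between $x_i$ and $\pi_i$ are all expressed through differences among the $f_i$. We write $E_{\mathcal P}$ for expectation over $s$ and $E$ for the combined expectation. Then $\mathrm{MISE}(\hat f)=E\|\hat f-\bar f\|^2$, where $\|\cdot\|$ is the $L_2[0,1]$ norm.

Let $\varphi_j(x)=\sqrt2\cos(\pi jx)$. The Sobolev class $\mathcal F(k,Q)$ consists of the densities $1+\sum_{j\ge1}\theta_j\varphi_j$ with $\sum_j(\pi j)^{2k}\theta_j^2\le Q$. For $1/2<\alpha\le k$ and $L,Q>0$, our class of populations is
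$$\mathcal F=\{(f_1,\dots,f_N):\ f_i\in\mathcal F(\alpha,L)\text{ for all }i,\ \ \bar f\in\mathcal F(k,Q)\}.$$
In the basic case $\alpha=k$ and $L=Q$, this only says that every $f_i$ lies in $\mathcal F(k,Q)$. Taking $\alpha<k$ allows the units to be rougher than their average. Put
$$\theta_{ij}=\int f_i\varphi_j,\qquad\bar\theta_j=\int\bar f\varphi_j,\qquad a_j=\frac{(\pi j)^{2k}}Q,\qquad b_j=\frac{(\pi j)^{2\alpha}}L .$$

If the units and their design variables are drawn I.I.D. from a superpopulation with marginal density $f$, and the conditional densities lie in $\mathcal F(\alpha,L)$, then $E\|\bar f-f\|^2\le L/N$. Taking $f$ as the target therefore changes a root MISE by at most $(L/N)^{1/2}$.

The minimax risks for the density and for the mean are
$$R=\inf_{\hat f}\sup_{\mathcal F}\mathrm{MISE}(\hat f),\qquad M=\inf_T\sup_{\mathcal F}E\Big(T-\int x\bar f(x)\,dx\Big)^2 .$$
Both infima are over all estimators, including nonlinear and randomized ones.

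Finally, $u=(1/N,\dots,1/N)^\top$, $|\cdot|$ is the Euclidean norm or the size of a set, and a subscript $s$ selects the sampled coordinates.

## 3. Main Results

We consider OSDEs of the form
$$\hat f(x)=1+\sum_{j\ge1}\Big\{\sum_{i\in s}w_{ij}(s)\varphi_j(x_i)\Big\}\varphi_j(x).\tag{1}$$
Each coefficient is a linear estimator in the sense of Godambe (1955). The oracle estimator of Ye, Liang and Ahmad is the case $w_{ij}=\lambda_j/(N\pi_i)$, with shrinking coefficients $\lambda_j$.

For a positive semidefinite $N\times N$ matrix $\Sigma$, define
$$V_s(\Sigma)=\min_{w:\ w_i=0\text{ for }i\notin s}\big\{(w-u)^\top\Sigma(w-u)+|w|^2\big\}.$$
The minimizer is the vector of best linear prediction weights (compare Royall, 1976),
$$w_s=(\Sigma_{ss}+I)^{-1}(\Sigma u)_s.\tag{2}$$

Two quantities describe the difficulty of a design. The first depends on the design alone:
$$\mu=\max\{E_{\mathcal P}V_s(\Sigma):\ \Sigma\succeq0,\ \Sigma(i,i)\le1\text{ for all }i\}.\tag{3}$$
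It lies in $[1/(N+1),1]$. Let $w^0(s)$ be the weights (2) at a maximizer.

For the second, call a finitely supported sequence of matrices $\Sigma_j\succeq0$ *feasible* if
$$\sum_jb_j\Sigma_j(i,i)\le1\ \text{ for all }i,\qquad\sum_ja_j\,u^\top\Sigma_ju\le1,$$
and set
$$\Lambda=\sup_{\text{feasible}}\ \sum_jE_{\mathcal P}V_s(\Sigma_j).\tag{4}$$
Both programs are concave. Program (3) is a noisy version of that of Chen, Valiant and Valiant (2020), and (4) is a design average of that of Juditsky and Nemirovski (2018).

Put $J=\lceil1/\mu\rceil$. Let $\Lambda_J\le\Lambda$ be the maximum in (4) over sequences that vanish for $j>J$, and let $(\Sigma_j^*)$ attain it. The *oracle estimator* $\hat f^*$ is (1) with the weights (2) computed from $\Sigma_j^*$ at frequency $j$.

**Theorem 1.** *Let $1/2<\alpha\le k$, $L,Q>0$ and $0<\varepsilon<1$. There is a constant $C=C(\alpha,L,k,Q,\varepsilon)$ such that, for every $N$ and every design,*
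$$(1-\varepsilon)\Lambda-C\mu\ \le\ R\ \le\ \sup_{\mathcal F}\mathrm{MISE}(\hat f^*)\ \le\ (1+\varepsilon)\Lambda+C\mu\tag{5}$$
*and*
$$\mu/C\le M\le\min(\mu/4,\ R/12).\tag{6}$$
*Consequently, along any sequence of designs with $R/M\to\infty$, or equivalently $\Lambda/\mu\to\infty$,*
$$R\sim\Lambda\sim\sup_{\mathcal F}\mathrm{MISE}(\hat f^*).$$

The condition $R/M\to\infty$ says that the problem is nonparametric. For a simple random sample of size $n$, the ratio is of order $n^{1/(2k+1)}$. When the ratio stays bounded, the theorem determines $R$ only up to a constant factor.

The difficulty lies in the lower bound. Pinsker's Gaussian prior must now satisfy a separate constraint for each unit, and $N$ can be arbitrarily large compared with the number of relevant frequencies. Conditioning on all the constraints can then destroy the prior. We instead truncate it unit by unit, in the spirit of Gaussian rounding (Nesterov, 1998). The effect of truncation on the risk bound turns out to be controlled by the mean problem (3), whatever the design.

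## 4. Data Driven Estimators

The oracle weights depend on $(\alpha,L,k,Q)$. We choose among them by validation on held-out units. The held-out units are weighted by $w^0$, since HT weights may be unstable or undefined. The design error of $w^0$ is small in $L_2$ norm, so it is small in all directions at once, including directions chosen from the same sample.

**Candidates.** Give the sampled units independent uniform marks $\xi_i\in[0,1]$. For each level $q=2,\dots,J+1$, take all positive rationals $\alpha',L',Q'$ with numerators and denominators at most $e^q$, and all positive integers $H\le e^q$. For each choice, let $k'$ be the smallest number in $[1/2,\infty)$ such that
$$\Lambda_J(\alpha'\wedge k',L',k',Q')\le H\mu .$$
Form (1) with the oracle weights for these four parameters, multiplied by $1\{\xi_i>1/q\}/(1-1/q)$. Also include the constant function $1$ at level $2$. Denote the candidates by $\hat f_m$ and their levels by $q_m$.

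Smoothness is thus indexed by the risk $H\mu$ that it produces, which avoids a fine grid of values of $k$.

**Comparisons.** Let $\omega=|w^0(s)|$ and $\psi(t)=\max\{-1,\min(t,1)\}$. For a pair $m,m'$, put
$$r=\max(q_m,q_{m'}),\qquad g=\frac{\hat f_{m'}-\hat f_m}{\|\hat f_{m'}-\hat f_m\|},\qquad T_{mm'}=r\omega\sum_{i\in s:\ \xi_i\le1/r}\psi\Big(\frac{w_i^0g(x_i)}\omega\Big).$$
Set $T_{mm'}=0$ if $\omega=0$ or the two candidates coincide. Define
$$D_{mm'}=\|\hat f_m\|^2-\|\hat f_{m'}\|^2+2\|\hat f_{m'}-\hat f_m\|\,T_{mm'}+\omega^2(q_m^5-q_{m'}^5).$$
The data driven estimator $\hat f_D$ is the first candidate that minimizes $\max_{m'}D_{mm'}$. It uses only the design, the sample and the marks.

Selection by pairwise comparisons follows Birgé (2006) and Audibert and Catoni (2011), and the clipping argument follows Catoni (2012). Rigollet and Tsybakov (2007) used a small held-out sample to attain Pinsker's constant in the I.I.D. case.

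**Theorem 2.** *Let $1/2<\alpha\le k$, $L,Q>0$ and $0<\varepsilon<1$. There is a constant $C=C(\alpha,L,k,Q,\varepsilon)$ such that, for every $N$ and every design,*
$$\sup_{\mathcal F}\mathrm{MISE}(\hat f_D)\le(1+\varepsilon)R+C\,\ell\,M .$$
*Here $\ell=1$ if $\alpha=k$ or if $\alpha$ is rational, and $\ell=\{\log\log(16/\mu)\}^5$ otherwise. In particular, $\sup_{\mathcal F}\mathrm{MISE}(\hat f_D)\sim R$ along any sequence of designs with $R/(\ell M)\to\infty$.*

In the basic case, therefore, not knowing $(k,Q)$ costs at most a constant factor under any design. It costs nothing asymptotically when $R/M\to\infty$. The upper bounds in both theorems remain true after $L_2$ projection onto the set of densities (Glad, Hjort and Ushakov, 2003).

## 5. Two Families of Designs

We first evaluate (4) for regular designs. Let $n=\sum_i\pi_i$ and
$$\nu=\frac{N^2}{\sum_i\pi_i^{-1}},\qquad\Delta=\frac1{N^2}\sum_{i,l}\Big|\frac{\pi_{il}}{\pi_i\pi_l}-1\Big| .$$
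The number $\nu$ is the population form of the effective sample size of Kish (1965).

**Corollary 1.** *Let $1/2<\alpha<k$ and $n\to\infty$. Suppose that the numbers $N\pi_i/n$ stay bounded away from $0$ and $\infty$, and that $\Delta=O(n^{-c})$ for some $c>2k/(2k+1)$. Then*
$$R\sim\sup_{\mathcal F}\mathrm{MISE}(\hat f_D)\sim\{Q(2k+1)\}^{1/(2k+1)}\Big\{\frac{k}{\pi(k+1)\nu}\Big\}^{2k/(2k+1)} .$$

With comparable inclusion probabilities, the condition on $\Delta$ holds for Poisson sampling and stratified simple random sampling. It also holds for two-stage simple random sampling of equal clusters when at least $n^c$ clusters are drawn.

The next family has very small inclusion probabilities. Say that (1) uses a *single set of weights* if $w_{ij}(s)=\lambda_j(s)d_i(s)$ for some real functions of $s$. This covers HT, Hájek, trimmed and calibrated weights, with any shrinking coefficients, provided none of them depends on the observed values.

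**Corollary 2.** *Let $1/2<\alpha\le k$ and $1<\gamma<1+1/\alpha$. Consider Poisson sampling with $\pi_i=(n/N)(i/N)^\gamma$, where now $n\le N$ is a parameter tending to infinity. Put $\rho=2/(1+\gamma)$ and $\kappa=(2\alpha+1)\rho-2\alpha$, so that $0<\kappa<\rho$. Then*
$$R\sim\sup_{\mathcal F}\mathrm{MISE}(\hat f_D)\asymp n^{-2k\rho/(2k+\kappa)} .$$
*Every estimator (1) with a single set of weights has maximal MISE at least a constant times $n^{-2k\rho/(2k+\rho)}$.*

For $\alpha=k$, the minimax rate is the I.I.D. rate $n^{-2k/(2k+1)}$, although $\nu\asymp nN^{1-\gamma}$ may tend to zero. For example, when $\alpha=k=1$ and $\gamma=3/2$, the estimator $\hat f_D$ has rate $n^{-2/3}$ with the exact constant. A single set of weights cannot do better than $n^{-4/7}$.

## 6. Conclusion

Exact minimaxity of linear smoothing and exact adaptation both extend to arbitrary known designs. They require smooth unit densities and a risk for the density that dominates the risk for the mean, by the margin stated in each theorem. The weights must in general change with the frequency.

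We have not determined the exact constant when $R/M$ is bounded, nor whether the factor $\ell$ can always be removed. The programs involve $N\times N$ matrices and the list of candidates is long, so efficient computation is also open.

## Appendix

Throughout, $c$ and $C$ denote positive constants that do not depend on $N$ or on the design. It suffices to prove the theorems for small $\varepsilon$, with $1\pm O(\varepsilon)$ in place of $1\pm\varepsilon$.

### Preliminaries

As a minimum of affine functions, $V_s$ is concave. Also $0\le V_s(\Sigma)\le u^\top\Sigma u$, and $V_s(t\Sigma)\le tV_s(\Sigma)$ for $t\ge1$. This has three consequences:

- $\Lambda\le1/a_1$.
- Dividing each $a_j$ and $b_j$, $j\le J$, by at most $t\ge1$ multiplies $\Lambda_J$ by at most $t$. Hence $\Lambda_J$ is continuous in its parameters, and the number $k'$ of Section 4 exists.
- If the diagonal of $\Sigma$ is bounded by $L$, then
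$$E_{\mathcal P}V_s(\Sigma)\le(1+L)\mu.\tag{7}$$

**Lemma 1.** *If $\Sigma=AA^\top$, then*
$$V_s(\Sigma)=\max\{(u^\top Ah)^2:\ |h|^2+|(Ah)_s|^2\le1\}.$$
*In particular, $V_s(yy^\top)=(u^\top y)^2/(1+|y_s|^2)$.*

*Proof.* Let $A_s$ consist of the sampled rows of $A$. Then $V_s(\Sigma)$ is the ridge regression minimum of $|A_s^\top w_s-A^\top u|^2+|w_s|^2$. It equals $u^\top A(I+A_s^\top A_s)^{-1}A^\top u$, which is the stated maximum. ∎

**Lemma 2.** *Use in (1) the oracle weights for positive parameters $\alpha'\le\alpha$, $k'\le k$, $L'\in[L,2L]$ and $Q'\ge Q$. Let $\Lambda_J'$ be the value of their program. Then*
$$\sup_{\mathcal F}\mathrm{MISE}\le(1+\varepsilon)\Lambda_J'+C\mu .$$
*If the weights are multiplied by $1\{\xi_i>p\}/(1-p)$, the bound holds after division by $1-p$.*

*Proof.* By (2), $V_s$ is differentiable, and its gradient is $(w-u)(w-u)^\top$ at the minimizing $w$. The first order condition at the maximizer $(\Sigma_j^*)$ therefore gives
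$$\sum_{j\le J}E_{\mathcal P}\big\{(w_j-u)^\top\Sigma_j(w_j-u)+|w_j|^2\big\}\le\Lambda_J'\tag{8}$$
for every sequence feasible for the primed parameters.

For a population in $\mathcal F$, let $\theta_j=(\theta_{ij})_{i\in U}$. The matrices $\theta_j\theta_j^\top$, $j\le J$, are feasible. Given $s$, the mean squared error of the $j$th coefficient is at most
$$\{(w_j-u)^\top\theta_j\}^2+(1-p)^{-1}\sum_iw_{ij}^2E\varphi_j^2(x_i).$$
Here $E\varphi_j^2(x_i)=1+2^{-1/2}\theta_{i,2j}$. This is always at most $2$, and it is at most $1+\varepsilon$ for $j$ above a constant $j_0$. For $j\le j_0$, (7) gives $E_{\mathcal P}|w_j|^2\le E_{\mathcal P}V_s(\Sigma_j^*)\le C\mu$. Finally, $\sum_{j>J}\bar\theta_j^2\le Q/J\le Q\mu$. Summing over $j$ and using (8) proves the lemma. ∎

The same first order condition for (3) gives
$$E_{\mathcal P}\big\{(w^0-u)^\top\Sigma(w^0-u)+|w^0|^2\big\}\le\mu\tag{9}$$
for every $\Sigma\succeq0$ with diagonal at most one.

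We also need a directional form of the van Trees inequality (Gill and Levit, 1995). Let $\zeta$ be a standard Gaussian vector, with expectation $E_0$. Let $\chi(\zeta)\in[0,1]$ be Lipschitz, with $p_0=E_0\chi^2>0$. Take the prior with density $\chi^2/p_0$ relative to the law of $\zeta$. Write $\tilde E$ for expectation over this prior and the observations, with $s$ fixed.

**Lemma 3.** *Suppose that the $\theta_{ij}(\zeta)$ are bounded and Lipschitz, that only finitely many are not identically zero, and that $f_i\ge c_0>0$. Let $\partial$ be the derivative in $\zeta$ along a vector $h$. Every estimator $T$ satisfies*
$$\tilde E(T-\bar\theta_j)^2\ge\frac{(\tilde E\,\partial\bar\theta_j)^2}{p_0^{-1}\big[|h|+2\{E_0(\partial\chi)^2\}^{1/2}\big]^2+c_0^{-1}\sum_{i\in s}\tilde E\|\partial f_i\|^2}.$$

*Proof.* The logarithmic derivative of the joint density is
$$S=\frac{2\,\partial\chi}\chi-h^\top\zeta+\sum_{i\in s}\frac{\partial f_i(x_i)}{f_i(x_i)} .$$
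Integration by parts in $\zeta$ gives $\tilde E\{(T-\bar\theta_j)S\}=\tilde E\,\partial\bar\theta_j$. Given $\zeta$, the terms of the last sum are independent and centered, with variances at most $\|\partial f_i\|^2/c_0$. Thus $\tilde ES^2$ is at most the displayed denominator. Apply the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 1

The upper bound in (5) is Lemma 2.

**Step 1: the mean.** By (9), the estimator $1/2+\sum_{i\in s}w_i^0(x_i-1/2)$ has risk at most $\mu/4$. For any $\hat f$, the estimator $1/2+\int(x-1/2)\hat f(x)\,dx$ has risk at most $\mathrm{MISE}(\hat f)/12$.

For the lower bound in (6), write a maximizer of (3) as $AA^\top$. Write the rows of $A$ as $\sigma_iy_i^\top$, with $0\le\sigma_i\le1$ and $|y_i|=1$. Put
$$f_i=1+c\,\sigma_i\,\psi(y_i^\top\zeta)\varphi_1 .$$
For a small constant $c\le1/4$, this population lies in $\mathcal F$ and $f_i\ge1/2$.

For each $s$, apply Lemma 3 with $\chi=1$ and the maximizer $h$ of Lemma 1. The denominator is at most $|h|^2+2c^2|(Ah)_s|^2\le1$. Moreover,
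$$\tilde E\,\partial\bar\theta_1=c\,\Pr\{|N(0,1)|<1\}\,u^\top Ah .$$
Averaging over $s$ shows that the Bayes risk for $\bar\theta_1$ is at least a constant times $\mu$. Under this prior the population mean is $1/2-2\sqrt2\,\pi^{-2}\bar\theta_1$, so (6) follows.

**Step 2: blocks.** Fix a feasible sequence $(\Sigma_j)$ and an integer $j_0\ge2/\varepsilon$. In the rest of this proof, $o(1)$ refers to $j_0\to\infty$. It is uniform in $N$, the design, the sequence, the sample and the frequency.

Starting at $t=j_0$, form consecutive blocks $B=\{t+1,\dots,t+\lfloor\varepsilon t\rfloor\}$ until the support of the sequence is passed. Let $a_B$ and $b_B$ be the largest values of $a_j$ and $b_j$ on $B$. Define
$$\Sigma_B=\frac{(1+\varepsilon)^{-2k-2}}{|B|}\sum_{j\in B}\Sigma_j,\qquad\sigma_{iB}^2=\Sigma_B(i,i),\qquad\tau_B^2=u^\top\Sigma_Bu .$$
On a block, $a_j$ and $b_j$ vary by a factor of at most $(1+\varepsilon)^{2k}$. Hence
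$$\sum_B|B|\,b_B\sigma_{iB}^2\le(1+\varepsilon)^{-2},\qquad\sum_B|B|\,a_B\tau_B^2\le(1+\varepsilon)^{-2}.\tag{10}$$
In particular, $\sigma_{iB}^2\le L$. Concavity, together with (7) for $j\le j_0$, gives
$$\sum_jE_{\mathcal P}V_s(\Sigma_j)\le j_0(1+L)\mu+(1+\varepsilon)^{2k+2}\sum_B|B|\,E_{\mathcal P}V_s(\Sigma_B).\tag{11}$$
Put $\eta_B=\exp(-\varepsilon^2|B|/2)$. Since $|B|\ge\varepsilon t/2$, we have $\sum_B(a_B+|B|)\eta_B=o(1)$.

**Step 3: the prior.** Write $\Sigma_B=A_BA_B^\top$, with rows $\sigma_{iB}y_{iB}^\top$ and $|y_{iB}|=1$. Take independent standard Gaussian vectors $\zeta_j\in\mathbb R^N$, and set
$$z_{iB}=(y_{iB}^\top\zeta_j)_{j\in B}.$$
For each unit $i$, this is a standard Gaussian vector in $\mathbb R^B$. Let $\Psi_B$ be the Euclidean projection onto the centered ball of radius $(1+\varepsilon)|B|^{1/2}$. Define
$$\theta_{iB}=(\theta_{ij})_{j\in B}=\sigma_{iB}\Psi_B(z_{iB}),$$
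and let all other coefficients be zero.

By (10), $\sum_jb_j\theta_{ij}^2\le1$ for every $i$ and every $\zeta$. Since $\alpha>1/2$,
$$\|f_i-1\|_\infty\le\Big(2\sum_{j>j_0}b_j^{-1}\Big)^{1/2}=o(1).$$
Thus, for large $j_0$, all the $f_i$ are densities in $\mathcal F(\alpha,L)$, and we may take $c_0=1-o(1)$.

It remains to enforce the constraint on $\bar f$. Gaussian concentration gives $\Pr(|z_{iB}|>|B|^{1/2}+t)\le e^{-t^2/2}$ for $t\ge0$. So $z_{iB}$ leaves the ball with probability at most $\eta_B$, and $E_0|z_{iB}-\Psi_B(z_{iB})|^2\le2\eta_B$.

Write $\bar\theta_B=N^{-1}\sum_i\theta_{iB}$ and $\bar g_B=(u^\top A_B\zeta_j)_{j\in B}$. By Jensen's inequality,
$$E_0\sum_Ba_B|\bar\theta_B-\bar g_B|^2\le2L\sum_Ba_B\eta_B=o(1).$$
By (10), $\sum_Ba_B|\bar g_B|^2$ has mean at most $(1+\varepsilon)^{-2}$. Its variance is $2\sum_B|B|a_B^2\tau_B^4\le2/\min_B|B|=o(1)$. Therefore
$$G=\Big(\sum_ja_j\bar\theta_j^2\Big)^{1/2}$$
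is at most $(1+\varepsilon/2)^{-1}$ with probability $1-o(1)$.

Let $\chi=1$ when $G\le(1+\varepsilon/2)^{-1}$, let $\chi=0$ when $G\ge1$, and interpolate linearly in $G$. The resulting prior is supported on $\mathcal F$, and $p_0=1-o(1)$.

**Step 4: the denominator in Lemma 3.** Fix $s$, a block $B$ and $j\in B$. Let $h$ attain the maximum in Lemma 1 for $A_B$, and put $v=A_Bh$. Then
$$|h|^2+|v_s|^2\le1,\qquad|v_i|\le\sqrt L,\qquad(u^\top v)^2=V_s(\Sigma_B)\le\tau_B^2 .$$
Differentiate in $\zeta_j$ along $h$. Only block $B$ changes, and $\partial\theta_{iB}$ is $v_i$ times column $j$ of the Jacobian $\Psi_B'(z_{iB})$. This Jacobian exists almost surely. It is symmetric with eigenvalues in $[0,1]$, and it is the identity inside the ball. Hence $\|\partial f_i\|\le|v_i|$, and
$$|\partial\bar\theta_B|\le|u^\top v|+\frac{\sqrt L}N\sum_i1\{z_{iB}\text{ is outside the ball}\}.$$
Since $|\partial G|\le a_B^{1/2}|\partial\bar\theta_B|$ and $a_B\tau_B^2\le1/|B|$,
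$$E_0(\partial\chi)^2\le C\varepsilon^{-2}a_B(\tau_B^2+L\eta_B)=o(1).$$
The denominator is thus at most $1+o(1)$. We now fix $j_0$, depending only on $(\alpha,L,k,Q,\varepsilon)$, so that the denominator is at most $1+\varepsilon$ and $p_0\ge1/2$.

**Step 5: the numerator.** We have
$$\tilde E\,\partial\bar\theta_j=u^\top v-\sum_iu_i\delta_iv_i,\qquad\delta_i=\tilde E\{1-\Psi_B'(z_{iB})_{jj}\}\in[0,2\eta_B].$$
Let $\Gamma$ be the diagonal matrix with entries $\delta_i/(2\eta_B)\in[0,1]$. Then $|h|^2+|(\Gamma A_Bh)_s|^2\le1$, so Lemma 1 applied to $\Gamma A_B$ yields
$$\Big(\sum_iu_i\delta_iv_i\Big)^2\le4\eta_B^2\,V_s(\Gamma\Sigma_B\Gamma).$$
The direction $h$ depends on $s$, but $\Gamma$ does not. Hence (7) bounds the design expectation of the right side by $4(1+L)\eta_B^2\mu$.

Now use $(x-y)^2\ge(1-\varepsilon)x^2-y^2/\varepsilon$ in Lemma 3. Average over $s$ and sum over $j$. By Bessel's inequality,
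$$(1+\varepsilon)R\ge(1-\varepsilon)\sum_B|B|\,E_{\mathcal P}V_s(\Sigma_B)-\frac{4(1+L)\mu}\varepsilon\sum_B|B|\eta_B^2 .$$
The last term is at most $C\mu$ in absolute value. Combining this with (11) and taking the supremum over feasible sequences proves (5). The final assertion follows from (5) and (6) by letting $\varepsilon\to0$. ∎

### Proof of Theorem 2

**Step 1: error of the comparisons.** Put
$$\beta=\Big\|\sum_{i\in U}(w_i^0-u_i)(f_i-1)\Big\| .$$
The Gram matrix of the functions $f_i-1$ has diagonal at most $L$. Thus (9) gives $E\beta^2\le L\mu$ and $E\omega^2\le\mu$. Also $\|f_i\|_\infty\le C_1$ for a constant $C_1$, because $\alpha>1/2$.

Fix a pair $m,m'$, and condition on $s$, the marks and the $x_i$ with $\xi_i>1/r$. Both candidates are then fixed. Suppose that they differ and that $\omega>0$. For the remaining sampled units, the variables $X_i=w_i^0g(x_i)/\omega$ are independent, with $\sum EX_i^2\le C_1$. Since $e^{\pm\psi(t)}\le1\pm t+t^2$ for all real $t$, we have, conditionally,
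$$E\exp\Big|\sum\psi(X_i)-\sum EX_i\Big|\le2e^{C_1}.\tag{12}$$

Next consider
$$Y_r=\Big\|\sum_{i\in s}\big(1\{\xi_i\le1/r\}-1/r\big)\frac{w_i^0}\omega(f_i-1)\Big\| .$$
Given $s$, its mean is at most $\sqrt L$. Changing $\xi_i$ changes it by at most $\sqrt L\,|w_i^0|/\omega$. The bounded differences inequality gives $E(e^{Y_r}\mid s)\le\exp(\sqrt L+L/8)$.

Let $W_{mm'}$ be the sum of $Y_r$ and the absolute value in (12). Set $W_{mm'}=0$ in the two excluded cases. Then $E(e^{W_{mm'}}\mid s)\le C$. Because $\int g=0$,
$$|T_{mm'}-\langle g,\bar f\rangle|\le\beta+r\omega W_{mm'} .$$
This also holds when $\omega=0$, since then $\beta=\|\bar f-1\|$.

At most $Ce^{14r}$ pairs have maximal level $r$. Hence $Z=\max_{m,m'}(W_{mm'}-15r)_+$ satisfies $E(e^Z\mid s)\le C$. For all pairs of distinct candidates simultaneously,
$$|T_{mm'}-\langle g,\bar f\rangle|\le\beta+\omega r^2(Z+15).\tag{13}$$

**Step 2: an oracle inequality.** Write $e_m=\|\hat f_m-\bar f\|$ and $\mathcal E_m=e_m^2+\omega^2q_m^5$. By (13),
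$$\begin{aligned}|D_{mm'}-(\mathcal E_m-\mathcal E_{m'})|&\le2(e_m+e_{m'})\{\beta+\omega r^2(Z+15)\}\\&\le\varepsilon(e_m^2+e_{m'}^2)+\frac4\varepsilon\{\beta^2+\omega^2r^4(Z+15)^2\}.\end{aligned}$$
For $y\ge0$ we have $yr^4\le\varepsilon r^5+y^5/\varepsilon^4$. Therefore
$$|D_{mm'}-(\mathcal E_m-\mathcal E_{m'})|\le\varepsilon(\mathcal E_m+\mathcal E_{m'})+\Omega,$$
where $\Omega=C\{\beta^2+\omega^2(Z+15)^{10}\}$. Conditioning on $s$ shows that $E\Omega\le C\mu$.

Let $m_*$ minimize $\mathcal E_m$, and let $\hat m$ be the selected index. Then
$$(1-\varepsilon)\mathcal E_{\hat m}-(1+\varepsilon)\mathcal E_{m_*}-\Omega\le D_{\hat mm_*}\le\max_{m'}D_{m_*m'}\le2\varepsilon\,\mathcal E_{m_*}+\Omega .$$
Taking expectations gives, for every $m$,
$$\mathrm{MISE}(\hat f_D)\le\frac{1+3\varepsilon}{1-\varepsilon}\{\mathrm{MISE}(\hat f_m)+\mu q_m^5\}+C\mu.\tag{14}$$

**Step 3: a good candidate.** Fix rationals $L'\in[L,(1+\varepsilon)L]$ and $Q'\in[Q,(1+\varepsilon)Q]$. Choose $\alpha'$ as follows:

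- If $\alpha=k$, take $\alpha'=\lceil k\rceil$.
- If $\alpha<k$ is rational, take $\alpha'=\alpha$.
- Otherwise take $\alpha'=\lfloor\alpha t\rfloor/t$, where $t=\lceil2\log(\pi J)/\varepsilon\rceil$.

In each case $\alpha'\wedge k\le\alpha$, and $(\pi j)^{2(\alpha-\alpha'\wedge k)}\le e^\varepsilon$ for $j\le J$. It follows that
$$\Lambda_J(\alpha'\wedge k,L',k,Q')\le e^{2\varepsilon}\Lambda .$$
Take $H=\lceil e^{2\varepsilon}\Lambda/\mu\rceil$. The corresponding $k'$ is at most $k$, so Lemma 2 applies to the parameters $(\alpha'\wedge k',L',k',Q')$.

These choices meet the size restrictions of some level $q$ with
$$1/\varepsilon\le q\le C\ell^{1/5}+\log H .$$
Since $H\le C/\mu$, this level is at most $J+1$ whenever $\mu$ is below a positive constant $\mu_0$. In that case Lemma 2 gives
$$\mathrm{MISE}(\hat f_m)\le\frac{1+\varepsilon}{1-\varepsilon}H\mu+C\mu .$$
Also $q^5\le\varepsilon H+C\ell$. Substitution in (14) yields
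$$\mathrm{MISE}(\hat f_D)\le\{1+O(\varepsilon)\}\Lambda+C\ell\mu .$$
If $\mu\ge\mu_0$, using the constant candidate in (14) gives $\mathrm{MISE}(\hat f_D)\le C\le C\mu/\mu_0$. In both cases, (5) and (6) complete the proof. ∎

### Proof of Corollary 1

We use the following facts from Pinsker (1980); see also Tsybakov (2009, Chapter 3). The two quantities
$$\min_{(\lambda_j)}\Big\{\sum_j\frac{\lambda_j^2}\nu+\sup_j\frac{(1-\lambda_j)^2}{a_j}\Big\},\qquad\max_{\sum a_j\tau_j^2\le1}\ \sum_j\frac{\tau_j^2}{1+\nu\tau_j^2}$$
have a common value $P_\nu$, asymptotic to the expression in the corollary. They are attained at $\lambda_j=\{1-(j/K)^k\}_+$ and $\tau_j^2=\nu^{-1}\{(K/j)^k-1\}_+$, where $K\asymp\nu^{1/(2k+1)}$. Our assumptions give $\nu\asymp n$.

Let $w_i=1\{i\in s\}/(N\pi_i)$. Then $E_{\mathcal P}w=u$ and $E_{\mathcal P}|w|^2=1/\nu$. Also $E_{\mathcal P}(w-u)^\top\Sigma(w-u)\le\Delta$ for every $\Sigma\succeq0$ with diagonal at most one. Thus $\mu\le\Delta+1/\nu$.

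For a feasible sequence, the diagonal of $\sum_j\lambda_j^2\Sigma_j$ is at most $L$. Using $\lambda_jw$ in the definition of $V_s(\Sigma_j)$ therefore gives $\Lambda\le P_\nu+L\Delta$.

Conversely, put $y_i=\nu/(N\pi_i)$ and $\Sigma_j=\tau_j^2yy^\top$. The $y_i$ are bounded, $u^\top y=1$ and $E_{\mathcal P}|y_s|^2=\nu$. Each fixed $\tau_j$ tends to zero, and $b_j/a_j\to0$ as $j\to\infty$. Hence $\sum_jb_j\tau_j^2\to0$, and the sequence is eventually feasible. Lemma 1 and Jensen's inequality give $\Lambda\ge P_\nu$.

Thus $\Lambda\sim P_\nu$ and $\ell\mu=o(P_\nu)$. Apply Theorems 1 and 2. ∎

### Proof of Corollary 2

For $\delta\in[1/N,1]$, let $S_\delta=\{i:i\le\delta N\}$. Then
$$\frac\delta2\le\frac{|S_\delta|}N\le\delta,\qquad E_{\mathcal P}|s\cap S_\delta|\le n\delta^{1+\gamma},\qquad\sum_{i\notin S_\delta}\frac1{N^2\pi_i}\le\frac{C\delta^{1-\gamma}}n .$$
Use HT weights outside $S_\delta$ and zero weights inside. Since the inclusions are independent, this gives $\mu\le\delta^2+C\delta^{1-\gamma}/n$. Hence $\mu\le Cn^{-\rho}$.

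**Upper bound.** Put $K=n^{\rho/(2k+\kappa)}$ and $\delta(t)=(t^{2\alpha+1}/n)^{\rho/2}$. Then $\delta(K)=K^{\alpha-k}$, and $\delta(t)\in[1/N,1]$ for $1\le t\le K$.

For $t=1,2,4,\dots\le K$, estimate the coefficients $t\le j<2t$ with the above weights at $\delta=\delta(t)$. Estimate the remaining coefficients by zero. On each block, the squared bias is at most $C\delta^2t^{-2\alpha}$ by the triangle inequality, and the variance is at most $Ct\delta^{1-\gamma}/n$. Both bounds are of order $n^{-\rho}t^\kappa$. Since $\kappa>0$,
$$R\le C(n^{-\rho}K^\kappa+K^{-2k})\le CK^{-2k}.$$

**Lower bound.** Let $y$ be the indicator vector of $S_{\delta(K)}$, and put $\Sigma_j=cK^{-2\alpha-1}yy^\top$ for $j\le K$. This sequence is feasible for small $c$, and $E_{\mathcal P}|y_s|^2\le K^{2\alpha+1}$. Lemma 1 and Jensen's inequality give
$$\Lambda\ge c\,\delta(K)^2K^{-2\alpha}=cK^{-2k}.$$
As $\ell\mu=o(K^{-2k})$, Theorems 1 and 2 prove the first assertion.

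**A single set of weights.** Let $R_1$ be the maximal risk of such an estimator. We may assume that $R_1$ is below a small constant, and we know that $R_1\ge R\ge c/n$. Put $\delta=C_2\sqrt{R_1}\in[1/N,1]$, where $C_2$ is a large constant, and write $d(S)=\sum_{i\in s\cap S}d_i(s)$.

For small $c$, the three populations
$$f_i=1+c\varphi_1,\qquad f_i=1+c\,1\{i\in S_\delta\}\varphi_1,\qquad f_i=1+cj^{-k}\varphi_j$$
belong to $\mathcal F$. Their biases given $s$ show that
$$E_{\mathcal P}\{\lambda_1d(U)-1\}^2\le CR_1,\qquad E_{\mathcal P}\{\lambda_1d(S_\delta)-|S_\delta|/N\}^2\le CR_1,$$
$$E_{\mathcal P}\{\lambda_jd(U)-1\}^2\le Cj^{2k}R_1 .$$
Fix $j\le cR_1^{-1/(2k)}$. By Markov's inequality, with probability at least $1/2$,
$$|\lambda_1d(U)|\le2,\qquad|\lambda_1d(S_\delta)|\ge\delta/4,\qquad|\lambda_jd(U)|\ge1/2,\qquad|s\cap S_\delta|\le8n\delta^{1+\gamma}.$$
On this event $|\lambda_jd(S_\delta)|\ge\delta/16$. The Cauchy–Schwarz inequality then gives $|w_j|^2\ge c\delta^{1-\gamma}/n$.

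When every $f_i$ is uniform, the risk equals $\sum_jE_{\mathcal P}|w_j|^2$. Therefore
$$R_1\ge c\,R_1^{-1/(2k)}R_1^{(1-\gamma)/2}/n,$$
which rearranges to $R_1\ge cn^{-2k\rho/(2k+\rho)}$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.* 39.

Bellhouse, D. R. and Stafford, J. E. (1999). Density estimation from complex surveys. *Statist. Sinica* 9.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Buskirk, T. D. and Lohr, S. L. (2005). Asymptotic properties of kernel density estimation with complex survey data. *J. Statist. Plann. Inference* 128.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

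Chen, J. Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. *NeurIPS*; arXiv:1911.03605.

Efromovich, S. (1985). Nonparametric estimation of a density of unknown smoothness. *Theory Probab. Appl.* 30.

Efromovich, S. (2004). Density estimation for biased data. *Ann. Statist.* 32.

Efromovich, S. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Probl. Inf. Transm.* 18.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Glad, I. K., Hjort, N. L. and Ushakov, N. G. (2003). Correction of density estimators that are not densities. *Scand. J. Statist.* 30.

Godambe, V. P. (1955). A unified theory of sampling from finite populations. *J. Roy. Statist. Soc. B* 17.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46.

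Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Kepplinger, D. and Vidyashankar, A. N. (2025). Minimum Hellinger distance estimators for complex survey designs. arXiv:2510.14055.

Kish, L. (1965). *Survey Sampling*. Wiley.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* 16.

Royall, R. M. (1976). The linear least-squares prediction approach to two-stage sampling. *J. Amer. Statist. Assoc.* 71.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Ye, S., Liang, Y. and Ahmad, I. A. (2017). Orthogonal series density estimation for complex surveys. arXiv:1709.06588.
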